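\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RP}{\mathrm{RP}}

\title{Downward Reasoning and the Shape of Best Replies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a finite two-player game restricted to its rationalizable actions, each player's sets of simultaneous best replies form a simplicial complex. We call its homeomorphism type the player's shape, and determine what the two shapes imply for downward reasoning over positive levels. Suppose that neither shape is a point. Some game with the given shapes excludes a rationalizable action of player 1 at all levels above 1, under all anchors, if and only if the dimension of player 1's shape reaches a threshold. The threshold is four if player 2's shape is a path, three if it is any other tree, and two otherwise. Below the threshold, every rationalizable action of player 1 appears under some anchor by level 2, 3, or 5, according as the dimension is one, two, or three. These levels are sharp for every such pair of shapes. The upper bounds rest on Fenchel's theorem on convex hulls of connected sets, and the exclusions and delays occur on open sets of games.
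\end{abstract}
\noindent\textit{Keywords:} downward reasoning, rationalizability, best-reply complexes, Fenchel's theorem.\\
\textit{JEL classification:} C72, D83.

\section{Introduction}

This note asks what the topology of best replies implies for robust downward reasoning. The model is that of \citet{LZb}, a variant of the one in \citet{LZa}. In a finite two-player game, an anchor fixes level-0 play and level 1 responds optimally to it. Each higher level responds optimally to some conjecture over the opponent's lower positive levels. A rationalizable action is \emph{excluded} if no anchor produces it above level 1. Once the game is restricted to rationalizable actions, each player's sets of simultaneous best replies form a simplicial complex, whose homeomorphism type we call the player's \emph{shape}. Suppose that we know the two shapes and nothing else about the game. Can an action be excluded? If not, how many levels may pass before it appears?

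We answer both questions for every pair of shapes. Leave aside the trivial case in which a shape is a point. For the actions of player 1, only two things matter: the dimension of player 1's shape, and whether player 2's shape is a path, another tree, or of higher dimension. In these three cases, exclusion is possible exactly from dimension four, three, and two onward. Below these thresholds, the worst-case level is 2, 3, or 5, however many actions the game has. Thus simple best replies of the \emph{opponent} protect a player's actions from exclusion. The same argument shows that player 1 has no excluded action if player 2 responds only to one expectation and player 1 responds to at most three. An $8\times7$ game shows that this fails with four.

Level-based models go back to \citet{Nagel} and \citet{SW}. The closest work is \citet{LZb}, who introduce the complexes into this setting in order to find the smallest game with an excluded action. Two cases of our classification are theirs. Their Lemma 2 shows that level 2 suffices when player 1's own complex is a tree, and their $5\times4$ game exhibits an exclusion when both shapes are discs. We add the restrictions that depend on both shapes at once, and show that no pair of shapes gives any further guarantee. The geometry of a single player's best-reply sets is studied by \citet{Weinstein}. Intersection patterns of convex sets with a convex union, of which best-reply complexes are a special case, are studied by \citet{CFS} and \citet{JN}.

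The proof compares two counts. By a theorem of \citet{Fenchel}, an action in a maximal face of dimension $k$ is a best reply to a conjecture carried by $k$ edges of the opponent's complex. This extends the connectedness argument that \citet{LZb} use for trees. On the other side, a single anchor can generate any one edge of the opponent's complex, any two edges if that complex is a tree, and any three if it is a path. When the first count exceeds the second, we build an exclusion by changing a player's actions in a way that preserves the shape.

\section{Solution concepts and the classification}

We follow the notation of \citet{LZb}. Players $i=1,2$ have finite action sets $A_i$ and payoffs $u_i$, written with the player's own action first. The set of best replies to $\mu\in\Delta(A_{-i})$ is $r_i(\mu)$. A nonempty set $S\subseteq A_{-i}$ \emph{justifies} the actions in
\[
\rho_i(S)=\bigcup_{\mu\in\Delta(S)}r_i(\mu).
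\]
The rationalizable sets $R_1^\infty,R_2^\infty$ are obtained by iterating $\rho_1,\rho_2$ from the full action sets. They satisfy $R_i^\infty=\rho_i(R_{-i}^\infty)$.

An anchor is a pair $(\mu_1,\mu_2)\in\Delta(A_2)\times\Delta(A_1)$. It gives the level-1 sets $E_i=r_i(\mu_i)$ and, with $E=E_1\times E_2$, the cumulative sets
\[
\tau_i^1(E)=E_i,\qquad \tau_i^{k+1}(E)=\tau_i^k(E)\cup\rho_i(\tau_{-i}^k(E)).
\]
For $k\geq2$, an action of player $i$ is \emph{available at level $k$} if it lies in $\rho_i(\tau_{-i}^{k-1}(E))$ for some anchor. It is then available at all higher levels too. The set $\RP_i$ consists of the actions available at some level $k\geq2$, and the members of $R_i^\infty\setminus\RP_i$ are \emph{excluded}. A product $C_1\times C_2$ is CURB if $\rho_i(C_{-i})\subseteq C_i$ for both $i$ \citep{BW}. If a CURB product contains $E$, then $\tau_i^k(E)\subseteq C_i$ for all $i$ and $k$.

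Player $i$'s \emph{best-reply complex} is
\[
K_i=\{B: B\subseteq r_i(\mu)\text{ for some }\mu\in\Delta(R_{-i}^\infty)\}.
\]
Its vertex set is $R_i^\infty$, and its dimension is one less than the size of its largest face. Each maximal face equals $r_i(\mu)$ for some $\mu$, so any two maximal faces, one for each player, are the level-1 sets of an anchor. A \emph{shape} is the homeomorphism type of the best-reply complex of some player in some finite two-player game. Shapes are connected and have Euler characteristic one \citep[Lemma 1]{LZb}, so the one-dimensional shapes are trees. If either player's shape is a point, all rationalizable actions are available at level 2.

For shapes $X_1,X_2$, let $\lambda(X_1,X_2)$ be the least $k\geq2$ such that, in every game with these shapes, every rationalizable action of player 1 is available at level $k$. Put $\lambda(X_1,X_2)=\infty$ if there is no such $k$.

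\begin{theorem}\label{thm}
For any shapes $X_1,X_2$ of positive dimension, $\lambda(X_1,X_2)$ is given by
\[
\begin{array}{lcccc}
\toprule
&\dim X_1=1&\dim X_1=2&\dim X_1=3&\dim X_1\geq4\\
\midrule
X_2\text{ is a path}&2&3&5&\infty\\
X_2\text{ is another tree}&2&3&\infty&\infty\\
\dim X_2\geq2&2&\infty&\infty&\infty\\
\bottomrule
\end{array}
\]
Whenever $\lambda(X_1,X_2)>2$, there are action sets and a nonempty open set of payoffs for which all actions are rationalizable, the shapes are $X_1$ and $X_2$, and some action of player 1 is unavailable at every level $k$ with $2\leq k<\lambda(X_1,X_2)$.
\end{theorem}

In particular, a game with shapes $X_1,X_2$ can exclude an action of player 1 exactly when the entry is $\infty$.\footnote{The theorem concerns shapes. A particular triangulation can impose more. For example, no $4\times4$ game has an excluded action \citep{LZb}, even if both shapes are discs.} We begin with an example for the upper right corner of the table, and then prove the upper and lower bounds.

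\section{A game in which one player guesses a mean}\label{sec:example}

Let $A_2=\{-3,\dots,3\}$, partitioned into five events: the four odd actions, each on its own, and the set of even actions. Player 1 has a bet on each event and three further actions $v,z_-,z_+$. The table gives $u_1$, together with a number $\theta(a)$ for each action $a$ of player 1.
\[
\begin{array}{c@{\quad}rrrrr@{\qquad}r}
\toprule
&-3&-1&1&3&\text{even}&\theta\\
\midrule
b_{-3}&100&0&0&0&0&0\\
b_{-1}&0&100&0&0&0&0\\
b_{1}&0&0&100&0&0&0\\
b_{3}&0&0&0&100&0&0\\
b_{\rm even}&0&0&0&0&100&0\\
v&22&22&22&22&22&0\\
z_-&33&21&21&9&21&-3\\
z_+&9&21&21&33&21&3\\
\bottomrule
\end{array}
\]
Player 2's payoff is $u_2(c,a)=-(c-\theta(a))^2$.

\begin{proposition}\label{prop:example}
All actions of this game are rationalizable, $K_2$ is a path, and $\dim K_1=4$. The actions $v$, $z_-$, and $z_+$ are excluded.
\end{proposition}

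\begin{proof}
Player 2's best replies are the integers nearest to the expectation of $\theta$, which ranges over $[-3,3]$. Each bet is optimal when its event is certain, and $v$ is optimal when the five events are equally likely. The expected payoff of $z_\pm$ is $21\pm12(\mu(3)-\mu(-3))$. If $-3$ has probability $0.12$ and every other event has probability $0.22$, then $z_+$ earns $22.2$ and is optimal. The case of $z_-$ is symmetric. So all actions are rationalizable and $K_2$ is a path.

The actions $z_-$ and $z_+$ are never optimal together, since their average payoff is $21<22$. The five bets are never all optimal, since they tie only at payoff 20. Six simultaneous best replies would thus consist of $v$, four bets, and one of $z_\pm$. Four events would then have probability $0.22$, so that $z_\pm$ would earn $19.8$, $21$, or $22.2$ and would not tie with $v$. Five simultaneous best replies do occur when each odd action has probability $0.22$. Hence $\dim K_1=4$.

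If some odd action has probability zero, the most likely event has probability $M\geq1/4$. The bet on it earns $100M>\max\{22,21+12M\}$, so only bets are optimal.

Now fix an anchor. By symmetry, assume $z_-\notin E_1$. Let $C_1$ consist of $E_1$ and the bets, and let $C_2=E_2\cup\{0,1,2,3\}$. Since $\theta\geq0$ on $C_1$, we have $\rho_2(C_1)\subseteq C_2$. Since $E_2$ cannot contain both $-3$ and $-1$, the set $C_2$ lacks an odd action and justifies only bets. So $C_1\times C_2$ is CURB, and player 1 chooses only bets above level 1.
\end{proof}

\section{Why low dimensions leave no action out}

As in \citet[Section 4]{LZb}, we may assume that all actions are rationalizable. Indeed, deleting the other actions does not change $r_i(\mu)$ for $\mu\in\Delta(R_{-i}^\infty)$. It therefore preserves the complexes, and an action available at level $k$ after the deletion is available at level $k$ before it. We also assume that each player has at least two actions.

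\subsection{Ties and edges}

For a face $F$ of $K_i$, let $\bar u_F(\mu)$ be the average of $u_i(a,\mu)$ over $a\in F$, and define
\[
\pi_F(\mu)=\bigl(u_i(a,\mu)-\bar u_F(\mu)\bigr)_{a\in F}.
\]
This map is linear in $\mu$. It takes values in the space $H_F$ of vectors in $\mathbb R^F$ with coordinate sum zero, which has dimension $|F|-1$.

\begin{lemma}\label{lem:tie}
If $F$ is a maximal face of $K_i$, then $r_i(\mu)=F$ if and only if $\pi_F(\mu)=0$.
\end{lemma}

\begin{proof}
Only sufficiency needs an argument. Let $\pi_F(\mu)=0$ and choose $\mu_0$ with $r_i(\mu_0)=F$. The actions in $F$ tie along the whole segment from $\mu_0$ to $\mu$. Suppose some action outside $F$ does at least as well as they do at $\mu$. At the first point of the segment where an outside action catches up, the best-reply set strictly contains $F$. This contradicts maximality.
\end{proof}

We use the following refinement of Carath\'eodory's theorem, due to \citet{Fenchel}; see also \citet{HR}. \emph{If $Q\subseteq\mathbb R^k$ is compact and connected, with $k\geq1$, then each point of its convex hull is a convex combination of at most $k$ points of $Q$.}

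\begin{lemma}\label{lem:edges}
Let $\pi:\Delta(A_{-i})\to\mathbb R^k$ be linear, with $k\geq1$. Each value of $\pi$ is attained at a conjecture supported on the union of at most $k$ edges of $K_{-i}$. In particular, each maximal face of $K_i$ of dimension $k$ is the best-reply set of such a conjecture.
\end{lemma}

\begin{proof}
Let $Y$ be the union of the segments $\Delta(e)$ over the edges $e$ of $K_{-i}$. Because $K_{-i}$ is connected, $Y$ is compact, connected, and contains all vertices of $\Delta(A_{-i})$. So $\pi(Y)$ is compact and connected, and its convex hull is the range of $\pi$. Fenchel's theorem gives the first claim. For the second, apply the first to the value $0$ of $\pi_F$ and use Lemma~\ref{lem:tie}.
\end{proof}

\subsection{The edges that one anchor can generate}

For any nonempty $S\subseteq A_1$, the set $\rho_2(S)$ spans a connected subgraph of $K_2$. Otherwise, the best-reply regions of its members would split $\Delta(S)$ into two disjoint nonempty closed sets.

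\begin{lemma}\label{lem:reach}
\begin{enumerate}
\item[(a)] Any edge of $K_2$ lies in $\tau_2^1(E)$ for some anchor.
\item[(b)] If $K_2$ is a tree, then for any edges $h,h'$ there is an anchor with $h\subseteq\rho_2(E_1)$ and $E_2=h'$. Both edges then lie in $\tau_2^2(E)$.
\item[(c)] If $K_2$ is a path, then for any three edges there is an anchor such that $\tau_2^4(E)$ contains all three.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $E_2$ be a maximal face containing the edge.

For (b), note that the edges of a tree are its maximal faces. So we can take $E_2=h'$. By Lemma~\ref{lem:edges}, applied to player 2, $h$ is the best-reply set of a conjecture on one edge of $K_1$. Let $E_1$ be a maximal face containing that edge.

For (c), by (b) we may assume that the edges are distinct. Call them $e,f,g$ in their order along the path. Choose $a\in\rho_1(g)$ and $c\in\rho_2(\{a\})$. Removing the edge $f$, but not its endpoints, leaves two components, one containing $e$ and the other containing $g$. Let $h\in\{e,g\}$ be the edge in the component that does not contain $c$, and let $h'$ be the other one.

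Take the anchor given by (b). Then $e\cup g\subseteq\tau_2^2(E)$, and so $a\in\tau_1^3(E)$. The set $\rho_2(\tau_1^3(E))$ therefore contains both $h$ and $c$. It is connected, so it contains $f$. Hence $f\subseteq\tau_2^4(E)$.
\end{proof}

\subsection{The upper bounds in Theorem~\ref{thm}}

\begin{proof}
Let $z\in A_1$ lie in a maximal face of dimension $k$, so that $1\leq k\leq\dim X_1$. By Lemma~\ref{lem:edges}, a union of at most $k$ edges of $K_2$ justifies $z$. By Lemma~\ref{lem:reach}, $z$ is available at level 2 if $k=1$, at level 3 if $k\leq2$ and $K_2$ is a tree, and at level 5 if $k\leq3$ and $K_2$ is a path. This covers all finite entries of the table.
\end{proof}

The proof applies action by action, since it uses only one maximal face containing $z$. It also has a version stated in terms of expectations, with no assumption on ties.

\begin{proposition}\label{prop:statistics}
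In a finite two-player game, suppose that $r_2$ depends on the conjecture only through the expectation of a function $\theta:A_1\to\mathbb R$, and $r_1$ only through the expectation of a function $A_2\to\mathbb R^3$. Then every rationalizable action of player 1 is available at level 5. If $\mathbb R^3$ is replaced by $\mathbb R^4$, an action can be excluded.
\end{proposition}

\begin{proof}
The hypotheses survive the reduction at the start of this section. Write $B(t)$ for player 2's best-reply set when $\theta$ has mean $t$. By Lemma~\ref{lem:edges}, any $z\in A_1$ is justified by three edges of $K_2$, and hence by $B(t_1)\cup B(t_2)\cup B(t_3)$ for some attainable means $t_1\leq t_2\leq t_3$. By the same lemma, each attainable mean is attained on an edge of $K_1$.

Choose $a\in\rho_1(B(t_3))$. Put $(t,t')=(t_1,t_3)$ if $\theta(a)\geq t_2$, and $(t,t')=(t_3,t_1)$ otherwise. Take $E_2=B(t')$, and let $E_1$ be a maximal face on which the mean $t$ is attained. Then $B(t_1)\cup B(t_3)\subseteq\tau_2^2(E)$ and $a\in\tau_1^3(E)$. Since $t_2$ lies between $t$ and $\theta(a)$, it is the mean of a conjecture on $\tau_1^3(E)$. So $B(t_2)\subseteq\tau_2^4(E)$, and $z$ is available at level 5.

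For the last claim, player 1's expected payoffs in Section~\ref{sec:example} depend only on the probabilities of the four odd actions.
\end{proof}

\section{Why shapes guarantee nothing more}

In the example, a few opponent actions are all needed to justify $z_\pm$, and no anchor collects them all. We now produce such actions within any shape of dimension at least two.

\subsection{Decision problems with a given shape}

A \emph{decision problem} consists of finite sets of actions $A$ and states $\Omega$ and a payoff $u:A\times\Omega\to\mathbb R$, such that each action is a best reply to some $\mu\in\Delta(\Omega)$. Its complex and the maps $\pi_F$ are defined as above, and Lemma~\ref{lem:tie} applies. Every shape is the shape of a decision problem, with the opponent's rationalizable actions as states. Call a problem \emph{stable} if, for each maximal face $F$, the range of $\pi_F$ is a neighborhood of $0$ in $H_F$.

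To \emph{stack} a maximal face $F$ is to add a vertex $v$ and replace $F$ by the faces $B\cup\{v\}$ with $B\subsetneq F$. This subdivides $F$ at an interior point, so it preserves the shape. The next lemma adapts the standard way of stacking a facet of a polytope, which places a new vertex just beyond it \citep[see][]{ES}.

\begin{lemma}\label{lem:stack}
Let $F$ be a maximal face of a stable problem, with $|F|\geq2$. Add an action $v$ with payoff $\bar u_F+\varepsilon$. For small $\varepsilon>0$, the new problem is stable and its complex is obtained by stacking $F$. Any set of states that justifies $v$ justifies every member of $F$ in the old problem.
\end{lemma}

\begin{proof}
Choose an open ball $U$ around $0$ in $H_F$, contained in the range of $\pi_F$, such that $\pi_F(\mu)\in U$ has two consequences. First, every old action outside $F$ is strictly worse at $\mu$ than every action in $F$. Second, $\pi_F$ vanishes somewhere on $\Delta(\operatorname{supp}\mu)$. A small ball has the first property by Lemma~\ref{lem:tie} and compactness. It has the second because there are finitely many sets $\pi_F(\Delta(S))$, all compact.

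Take $\varepsilon$ so small that the simplex $T=\{x\in H_F:x_a\leq\varepsilon\text{ for all }a\in F\}$ lies in $U$. Then $v$ is optimal at $\mu$ exactly when $x=\pi_F(\mu)\in T$, and the other best replies there are the $a\in F$ with $x_a=\varepsilon$. The faces containing $v$ are therefore the sets $B\cup\{v\}$ with $B\subsetneq F$. The set $F$ is no longer a face, since $v$ beats its members when they tie. Every other old maximal face has a member outside $F$. So $v$ is not optimal where that face is, and it remains a maximal face. This identifies the complex.

The maps $\pi_{F'}$ of the surviving maximal faces are unchanged. For the new maximal face $(F\setminus\{a\})\cup\{v\}$, the payoff differences from $v$ are $(x_b-\varepsilon)_{b\neq a}$. They form affine coordinates on $H_F$ that vanish at a vertex of $T$, which lies in $U$. So the new problem is stable. The last claim follows from the second property of $U$ and Lemma~\ref{lem:tie}.
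\end{proof}

We need one further known fact. The nerve of a finite family of closed convex sets with closed convex union is collapsible (\citealp[Lemma 5.9]{CFS}, with \citealp[Proposition 4.2]{JN}). That is, it can be reduced to a vertex by repeatedly deleting a pair of faces $G\subsetneq F$ such that $F$ is the only face properly containing $G$. The complex of a decision problem is the nerve of its best-reply regions, so it is collapsible. Suppose it has dimension $d\geq1$, and consider the first step that deletes a face of dimension $d$. This step exhibits a face of dimension $d-1$ that lies in exactly one $d$-dimensional face of the original complex.

Write $N[z]$ for the set consisting of a vertex $z$ and its neighbors.

\begin{lemma}\label{lem:keys}
Let $X$ be a shape of dimension $d\geq2$. There is a finite set $\Omega$, containing distinct states $\kappa_1,\dots,\kappa_d,\omega_1,\dots,\omega_d$, with the following property. For every $n\geq1$, some stable problem with states $\Omega$ and shape $X$ has distinct actions $p_1,\dots,p_d,z_1,\dots,z_n$ such that
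\begin{enumerate}
\item[(i)] any set of states that justifies some $z_t$ contains all of $\kappa_1,\dots,\kappa_d$;
\item[(ii)] $p_j$ is the only action justified by $\{\kappa_j,\omega_j\}$;
\item[(iii)] the sets $N[z_t]$ are pairwise disjoint and contain no $p_j$.
\end{enumerate}
\end{lemma}

We call $\kappa_1,\dots,\kappa_d$ the \emph{keys}. It matters that $\Omega$ does not depend on $n$, since each player's actions must serve as the other's states.

\begin{proof}
Start from a problem whose complex $K$ has shape $X$. Let $W\subseteq\mathbb R^A$ be its polytope of expected payoff vectors. Replace the states by the vertices of $W'=W+[-\eta,\eta]^A$. For each nonface $B$, the function $\max_{a\in A}w_a-\min_{b\in B}w_b$ has a positive minimum on $W$. So for small $\eta>0$ the complex is still $K$. The new problem is stable, since $W'$ is a neighborhood of $W$.

Let $G=\{p_1,\dots,p_d\}$ be a face that lies in exactly one face $G\cup\{q\}$ of dimension $d$. Choose $w\in W$ at which all members of $G$ are optimal, with payoff $c$. For each $j$, add two states $\kappa_j$ and $\omega_j$. In both, $p_j$ pays $c+\eta$, the other members of $G$ pay $c$, and each $a\notin G$ pays $w_a-\eta<c$. These payoff vectors lie in $W'$, so the complex and stability are unaffected. This completes the definition of $\Omega$.

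Next add an action $z$ that pays $\bar u_G+\gamma$ in each key and $\bar u_G-1$ in every other state. If $\gamma=0$, then $z$ is optimal only when the conjecture is supported on the keys and the members of $G$ tie. The only such conjecture is the uniform distribution on the keys. By compactness, for small $\gamma>0$ every conjecture at which $z$ is optimal is close to that distribution. It therefore gives positive probability to every key and has no best reply outside $G\cup\{z\}$. Fix such a $\gamma$. All faces of $K$ survive, because they occur at conjectures that put no weight on the keys.

Consider the conjectures with $\mu(\kappa_j)=ts_j$ and $\mu(\omega_j)=(1-t)s_j$, where $s$ is a probability vector and $t\in[0,1]$. Here $\bar u_G=c+\eta/d$, and
\[
u(p_j,\mu)-\bar u_G=\eta(s_j-1/d),\qquad u(z,\mu)-\bar u_G=t\gamma-(1-t).
\]
All these differences vanish at the interior parameter values $s_j=1/d$ and $t=1/(1+\gamma)$. So $G\cup\{z\}$ is a face, and varying $s$ and $t$ shows that the range of $\pi_{G\cup\{z\}}$ is a neighborhood of $0$. The problem is thus stable, and its maximal faces are those of $K$ together with $G\cup\{z\}$.

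The shape is still $X$. To see this, let $g$ be the barycenter of $G$. The union of the simplices $G\cup\{q\}$ and $G\cup\{z\}$ is the join of the boundary $\partial G$ with the path $q,g,z$. The simplex $G\cup\{q\}$ is the join of $\partial G$ with the segment $q,g$. A homeomorphism from the path to the segment that fixes $q$ induces a homeomorphism between the joins that fixes the join of $\partial G$ with $q$. Every other maximal face meets $G\cup\{q\}$ within this fixed set. So the map extends by the identity to the whole complex.

Finally, we stack repeatedly inside $G\cup\{z\}$, using Lemma~\ref{lem:stack}. Every maximal face that arises inside it contains $z$ or an action added by stacking, because $G$ has only $d$ members. Adding an action never enlarges the best-reply region of an existing one. By induction, any set of states that justifies an added action contains all keys. Since $d\geq2$, neither $z$ nor an added action is justified by $\{\kappa_j,\omega_j\}$, which gives (ii).

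First stack until $G\cup\{z\}$ is divided into at least $n$ maximal faces, and select $n$ of them. In the $t$-th, stack $d+1$ times in succession, each time passing to a new maximal face that omits one more vertex of the selected face. This gives a maximal face whose vertices were all created inside the selected one. Stack it once more, and call the new action $z_t$. Then $N[z_t]$ consists of vertices created inside the $t$-th selected face. This gives (i) and (iii).
\end{proof}

For trees, we generalize player 2's payoff from the example.

\begin{lemma}\label{lem:tree}
Let $A_2$ be the vertex set of a tree $T$ with at least one edge, and let $\theta:A_1\to A_2$ have every leaf in its range. Put $u_2(c,a)=-\operatorname{dist}(c,\theta(a))^2$, using distance in $T$. This is a stable problem with states $A_1$ and complex $T$. Moreover, $\rho_2(S)$ lies in the smallest subtree containing $\theta(S)$.
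\end{lemma}

\begin{proof}
Take three consecutive vertices of a path in $T$, with the middle one at distance $D$ from $\theta(a)$. One of the outer two is at distance $D+1$ and the other at distance $D\pm1$. The second difference of the squared distance is thus at least 2. So expected payoffs are strictly concave along every path, and two nonadjacent vertices are never optimal together. The sets of simultaneous best replies therefore form a subcomplex of $T$. This subcomplex is connected and contains all leaves, so it is $T$.

The payoff difference across an edge has opposite signs at leaves on its two sides, which gives stability. A vertex outside the subtree spanned by $\theta(S)$ is strictly worse, against every member of $S$, than the nearest vertex of that subtree.
\end{proof}

\subsection{The lower bounds in Theorem~\ref{thm}}

\begin{proof}
Let $d=\dim X_1\geq2$. We give player 1 a problem from Lemma~\ref{lem:keys}, with states $\Omega_1$, and write $Z_1=\{z_1,\dots,z_n\}$. To make it part of a game, we choose a surjection $\phi:A_2\to\Omega_1$ under which each key has exactly one preimage, and put $u_1(a,c)=u(a,\phi(c))$. We call these preimages keys as well. Player 2's payoffs will come from Lemma~\ref{lem:keys} in the same way, or from Lemma~\ref{lem:tree}. Every action is then a best reply to some conjecture. So all actions are rationalizable, and the shapes are those of the two problems. By (iii), every level-1 set $E_1$ contains at most one member of $Z_1$.

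\emph{Case 1: $\dim X_2\geq2$.} Apply Lemma~\ref{lem:keys} to both shapes, with $n\geq\max\{|\Omega_1|,|\Omega_2|\}$. Choose the surjections so that the keys for player $i$ lie in $Z_{-i}$. Given an anchor, let $C_i=E_i\cup(A_i\setminus Z_i)$. The set $C_{-i}$ contains at most one key, so $\rho_i(C_{-i})\cap Z_i=\varnothing$ by (i). Thus $C_1\times C_2$ is CURB, and all actions in $Z_1$ and $Z_2$ are excluded.

In the remaining cases, $X_2$ is a tree. We take a tree $T$ of that shape, subdivided finely enough that the assignments below extend to a surjection $\phi$. Let $n$ be its number of leaves, and let $\theta$ map $Z_1$ bijectively onto the leaves. Player 2's payoffs are those of Lemma~\ref{lem:tree}. Every $E_2$ is then a vertex or an edge of $T$.

\emph{Case 2: $X_2$ is not a path and $d\geq3$, or $X_2$ is a path and $d\geq4$.} If $T$ is not a path, let $o$ be a vertex with at least three neighbors, and place three keys at neighbors of $o$. If $T$ is a path, label it $-m,\dots,m$, let $o=0$, and place four keys at $-3,-1,1,3$. Any further keys are placed at other vertices. Put $\theta=o$ outside $Z_1$.

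Given an anchor, let $C_1=E_1\cup(A_1\setminus Z_1)$ and $C_2=E_2\cup\rho_2(C_1)$. By Lemma~\ref{lem:tree}, $\rho_2(C_1)$ lies on the path from $o$ to a single leaf. It thus contains at most one of the three chosen keys in the first situation, and at most two of the four in the second. The chosen keys are pairwise nonadjacent, so $E_2$ adds at most one. Hence $C_2$ lacks a key, and $\rho_1(C_2)\cap Z_1=\varnothing$. The product $C_1\times C_2$ is CURB, and all actions in $Z_1$ are excluded.

\emph{Case 3: $d=2$.} Place the two keys at nonadjacent vertices, and define $\theta$ arbitrarily outside $Z_1$. No $E_2$ contains both keys, so $z_1$ is unavailable at level 2.

\emph{Case 4: $X_2$ is a path and $d=3$.} Label the path $-m,\dots,m$, and put
\[
\begin{gathered}
\phi(-2)=\kappa_1,\qquad\phi(2)=\kappa_2,\qquad\phi(0)=\kappa_3,\\
\phi(-3)=\phi(-1)=\omega_1,\qquad\phi(1)=\phi(3)=\omega_2.
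\end{gathered}
\]
Let $\theta(z_1)=m$ and $\theta(z_2)=-m$. Let $\theta=1$ on $p_1$ and on the neighbors of $z_1$, and $\theta=-1$ on all remaining actions. By (iii), the latter include $p_2$ and the neighbors of $z_2$.

Suppose that $z_1$ is available at level 4. For some anchor, the set
\[
\tau_2^3(E)=E_2\cup\rho_2(S),\qquad\text{where }S=E_1\cup\rho_1(E_2),
\]
then contains the three keys $-2,0,2$. Since $E_2$ contains at most one key, $\rho_1(E_2)$ contains neither $z_1$ nor $z_2$. Also, $E_1$ lacks at least one of these two actions.

Assume that $z_2\notin E_1$. Then $\theta\geq-1$ on $S$, so $-2\notin\rho_2(S)$. It follows that $-2\in E_2$, and hence $0,2\in\rho_2(S)$. Now $2\in\rho_2(S)$ requires $z_1\in E_1$, and so $E_1\subseteq N[z_1]$. Moreover, $\phi(E_2)\subseteq\{\kappa_1,\omega_1\}$, so $\rho_1(E_2)=\{p_1\}$ by (ii). Therefore $\theta\geq1$ on $S$, which contradicts $0\in\rho_2(S)$. If instead $z_1\notin E_1$, the same argument applies with the signs reversed and the indices 1 and 2 exchanged. So $z_1$ is unavailable at levels 2, 3, and 4.

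These cases cover all entries larger than 2. It remains to show that the examples survive small perturbations of both payoff functions. By compactness, a small perturbation creates no new set of simultaneous best replies and enlarges no set $\rho_i(S)$. Let $F$ be a maximal face. By stability, the perturbed map $\pi_F$ still has a zero. Every such zero is close to a zero of the original map, where by Lemma~\ref{lem:tie} the actions outside $F$ are strictly worse than those in $F$. So $F$ remains a face. Hence all actions remain rationalizable and both complexes are unchanged.

Finally, each level-1 set of the perturbed game lies in a maximal face, which is a level-1 set of the original game. By induction, each cumulative set of the perturbed game lies in the corresponding cumulative set of the original game. An action that was unavailable at a level therefore remains unavailable at that level. This completes the proof of Theorem~\ref{thm}.
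\end{proof}

\end{document}
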